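# Online Data Layout Optimization Against All Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytics systems skip partitions whose metadata rules out a query, and they rewrite partitions when the workload shifts. Rong, Liu, Sonje and Charikar gave an online algorithm for this tradeoff that is competitive among a list of candidate layouts. We determine what can be achieved against *all* layouts.

Suppose that a table has $n$ rows, the metadata of one partition takes $M$ possible values, and the offline optimum uses $k$ partitions. We give a randomized online algorithm that keeps one copy of the data in at most $\lambda k$ immutable partitions. For $\lambda\ge\log^{1+\gamma}n$ and any fixed $\gamma>0$, it is $O(\log M\cdot\log_\lambda n)$-competitive, and we prove a matching lower bound. For min-max metadata on $d$ columns, the ratio is $O(d\log^2 n)$ for arbitrary predicates. Both partial rewriting and extra partitions are necessary, already on two columns. Rewriting the whole table forces ratio $\Omega(k/\lambda)$, and a polylogarithmic ratio first becomes possible at $\lambda=\log^{1\pm o(1)}n$.

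**Index Terms:** data layout optimization, competitive analysis, metrical task systems, write amplification

## I. Introduction

A large analytic table is stored as a collection of immutable partitions. Each partition carries a short summary, such as the minimum and maximum of every column, and a query skips the partitions whose summaries rule out its predicate. The grouping of rows into partitions, called the *layout*, therefore decides how much data a query reads [2], [3]. When the workload moves, the system must either keep paying for a poor layout or pay to rewrite it.

Rong et al. [1] turned this choice into an online problem. Their framework, OReO, treats each layout as a state of a uniform metrical task system. It is $O(\log S)$-competitive when a generator supplies at most $S$ candidate layouts at a time. However, the offline benchmark is confined to the same candidates. If the generator never proposes the right layout, the guarantee holds while the cost may be far from the best possible. Listing every layout does not help. There are up to $k^n$ ways to place $n$ rows in $k$ partitions, and the bound becomes $O(n\log k)$.

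In this work, the benchmark is unrestricted. It knows the future, may use any layout with $k$ partitions, and pays only for the partitions that it rewrites. We show that an online algorithm with a polylogarithmic factor more partitions comes within a factor $O(\log M\log n)$ of it. Here $\log M$ is the number of bits of metadata kept for a *single* partition.

The key idea is to give each row its own task system, whose states are the metadata values consistent with that row. These small systems are coupled in two ways. They may jointly occupy only a few states, and a row cannot move unless the partitions involved are rewritten. We handle the first coupling by regularization and correlated sampling, and the second by a merge rule tuned to the sampling. The two steps lose factors of $\log M$ and $\log_\lambda n$. Our main lower bound shows that these losses multiply for every online algorithm.

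The contributions are as follows.

- An online algorithm with ratio $O(\log M\log_\lambda n)$ against all layouts. It pays only $1+\epsilon$ times the query cost of the benchmark, so the logarithmic factors apply to reorganization cost alone. It also supports appended rows.
- A matching lower bound of $\Omega(\log M\log_\lambda n)$.
- Polynomial lower bounds for algorithms that rewrite the whole table, whatever their layout generator, and for algorithms with only a constant factor more partitions.

## II. Background and Motivation

We first explain the choice of cost model (§II-A) and then collect the standard facts that we use (§II-B).

### A. Motivation: Partial Reorganization

In [1], every change of layout costs $\alpha$ full table scans. That paper lists non-uniform reorganization costs as future work and assumes a static dataset. Cloud warehouses, meanwhile, ingest data continuously, and several of them recluster a few partitions at a time [4].

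We therefore charge $\alpha$ for each row of each newly written partition. This agrees with [1] when the whole table is rewritten. Partitions remain immutable, so adding or removing a single row costs a rewrite of the entire partition.

### B. Background: Competitive Analysis and Tail Bounds

A randomized algorithm is *$\rho$-competitive* if, on every input fixed in advance, its expected cost is at most $\rho$ times the offline optimum plus a constant independent of the query sequence. We write $\log$ for the binary logarithm and assume that $n$ is larger than a suitable absolute constant.

Let $X$ be a Poisson variable, a sum of independent indicators, or a sum of independent hypergeometric variables. The Chernoff bounds [5], [6] give $\Pr[X\le \mathbf EX/2]\le e^{-\mathbf EX/8}$ and

$$\Pr[X\ge\tau]\le 2^{-\tau}\qquad\text{for }\tau\ge 6\,\mathbf EX. \tag{1}$$

Let $\omega$ be a unit-rate Poisson process, $S$ a set of finite measure, and $\mathcal B$ an event. The Mecke equation [7, Theorem 4.1] gives

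$$\mathbf E\big[\,|\omega\cap S|\cdot\mathbf 1\{\omega\in\mathcal B\}\big]=\int_S\Pr[\omega\cup\{p\}\in\mathcal B]\,dp. \tag{2}$$

## III. Overview

This section gives the model (§III-A), the algorithm's structure and guarantees (§III-B), and the limitations (§III-C).

### A. Problem Formulation

A *region* is the set of all possible rows consistent with one metadata value. The region $\top$ contains every row and is always available. A *partition* is a pair $(P,R)$, where $P$ is a nonempty set of rows and its *label* $R\supseteq P$ is a region. A *layout* is a set of partitions that contains each row of the table exactly once.

At step $t=1,2,\dots$, new rows and new regions may arrive, followed by a query. At most $n$ rows and $M\ge2$ regions ever exist, and these two bounds are known. The query is a function $c_t$ from regions to $[0,1]$. Typically $c_t(R)=0$ if label $R$ lets the query skip a partition, and $c_t(R)=1$ otherwise. The algorithm then chooses a layout $L_t$.

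With $L_0=\emptyset$, the query cost and the number of rows written are

$$Q=\sum_t\sum_{(P,R)\in L_t}c_t(R)\,(|P|+a),\qquad W=\sum_t\sum_{(P,R)\in L_t\setminus L_{t-1}}|P|.$$

The total cost is $Q+\alpha W$, where $\alpha\ge1$. The parameter $a\ge0$ is a charge for opening a partition. As in [1], we take $a=0$, except in Theorem III.2.

An offline schedule uses at most $k$ partitions at each step, and we write $Q^*$ and $W^*$ for its two totals. The online algorithm may use $\lambda k$ partitions. We call $\lambda$ the *slack*.

**Min-max metadata.** For a static table with $d$ columns, take as regions the at most $n^{2d}$ boxes spanned by data values. The bounding box of a partition lies inside any valid label, so it is the best label for every query. Our upper bounds therefore hold against all ways of dividing the rows into $k$ partitions, with $\log M=O(d\log n)$.

### B. Framework Overview

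The algorithm has three components. The Planner maintains a distribution over regions for each row. The Router samples from these distributions so that few regions are occupied and few rows move. The Writer turns the sampled assignment into immutable partitions.

**Theorem III.1.** *There is an absolute constant $C$ with the following property. Let $k\ge\log n$, let $C\log n\log\log n\le\lambda\le n$, and let $1/n\le\epsilon\le1$. There is a randomized online algorithm that never holds more than $\lambda k$ partitions and, for every input and every offline schedule with $k$ partitions, satisfies*

$$\mathbf E[Q+\alpha W]\le(1+\epsilon)\,Q^*+O\!\left(\frac{\log M\,\log n}{\epsilon^2\,\log(\lambda/\log n)}\right)\alpha W^*.$$

For a fixed layout of a static table, $W^*\le n$. On long query sequences the algorithm is thus within $1+\epsilon$ of the best fixed layout in hindsight, up to a one-time cost.

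Theorem VI.4 gives the matching lower bound. For fixed $\gamma>0$, $\log^{1+\gamma}n\le\lambda\le n^{1/9}$ and $n<M\le2^{\sqrt n}$, the optimal ratio in the worst case over tables, metadata and $k\ge\log n$ is

$$\Theta(\log M\cdot\log_\lambda n).$$

A system may also discourage small partitions by charging for opening them, instead of limiting their number. In that case both sides can play by identical rules.

**Theorem III.2.** *For any $a\ge0$, if neither side has a limit on its number of partitions, there is an $O(\log n\,(\log M+\log\log n))$-competitive randomized algorithm.*

### C. Assumptions and Limitations

Rows may be appended, but not updated or deleted. Writes are charged per row, and the algorithm may create small partitions.

As usual for task systems, the layout may change after a query is seen. If layouts instead take effect $\ell$ steps late, each written row adds at most $\ell$ to the query cost when $a=0$. Theorem III.1 then holds with $\alpha+\ell$ in place of $\alpha$.

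Our results concern competitive ratios, and we report no experiments. Each step solves a convex program with $O(nM)$ variables, which we assume is done exactly. Section VIII discusses this cost.

## IV. Assigning Rows to Regions

In this section we ignore immutability and decide which region each row should belong to.

### A. The Planner

Number the rows $1,\dots,n$ and the regions $1,\dots,M$ in order of arrival. Each row $r$ has a distribution $y_r^t$ over regions, and $y^0_r$ is the unit mass on $\top$. A pair $(r,R)$ is *active* once both have arrived, provided that $r\in R$. Inactive coordinates keep their initial values.

Put $\delta=1/M$ and $z=y+\delta$, and fix $\eta>0$. The Planner uses the shifted entropy regularizer of Buchbinder, Chen and Naor [8]. At step $t$, it chooses $(x^t,y^t)$ to minimize

$$\eta\sum_R c_t(R)\Big(ax_R+\sum_r y_{rR}\Big)+\sum_{r,R}\Big(z_{rR}\ln\frac{z_{rR}}{z^{t-1}_{rR}}-z_{rR}\Big)$$

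subject to

$$\sum_R y_{rR}=1,\qquad 0\le y_{rR}\le x_R,\qquad \sum_R x_R\le 2k.$$

The program involves only the active pairs and the rows and regions that occur in them. For other regions, $x_R^t=0$. The program is feasible because every row can be assigned to $\top$.

Define the fractional query cost, summed over rows that have arrived, by

$$F=\sum_{t,R}c_t(R)\Big(ax^t_R+\sum_r y^t_{rR}\Big).$$

Define the movement by $\Delta_r^t=\sum_R(y^t_{rR}-y^{t-1}_{rR})_+$, $\Delta^t=\sum_r\Delta^t_r$ and $\Delta=\sum_t\Delta^t$. Let $\Lambda=1+\ln(M+1)$.

**Lemma IV.1.** *For every offline schedule with $k$ partitions,*

$$F\le Q^*+\Lambda W^*/\eta,\qquad \Delta\le4(\eta Q^*+\Lambda W^*).$$

*Proof.* The objective is smooth and convex and the constraints are linear, so the KKT conditions hold. At step $t$, let $u_r$, $\mu_{rR}\ge0$ and $\mu\ge0$ be the multipliers of the row constraints, the constraints $y_{rR}\le x_R$, and the budget. Write $g_{rR}=\ln(z^t_{rR}/z^{t-1}_{rR})$. Stationarity gives

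$$u_r\le\eta c_t(R)+\mu_{rR}+g_{rR},\quad\text{with equality if }y^t_{rR}>0, \tag{3}$$

$$\sum_r\mu_{rR}=\mu+\eta a\,c_t(R). \tag{4}$$

Let $U$ be the sum of $u_r$ over all rows and steps, and let $\bar\mu$ be the sum of $\mu$ over all steps.

*Movement.* Some $R$ with $y^t_{rR}>0$ has $y^t_{rR}\ge y^{t-1}_{rR}$, so (3) gives $u_r\ge0$. Every coordinate that increases satisfies $z^t_{rR}-z^{t-1}_{rR}\le z^t_{rR}\,g_{rR}\le z^t_{rR}\,u_r$. Since $\sum_Rz^t_{rR}\le2$, we get $\Delta\le2U$.

*Upper bound on $U$.* Apply (3) to each row and its offline label. At most $k$ labels are in use at a step. By (4), the terms $\eta c_t(R)+\mu_{rR}$ therefore total at most $\eta Q^*+k\bar\mu$. On each maximal interval in which a row keeps its offline label, the terms $g_{rR}$ telescope to at most $\ln(M+1)$. Each such interval begins with an offline write of that row. Hence

$$U\le\eta Q^*+k\bar\mu+W^*\ln(M+1). \tag{5}$$

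*Lower bound on $U$.* Multiply (3) by $y^t_{rR}$, which makes it an equality, and sum. Complementary slackness and (4) give

$$\sum_{r,R}\mu_{rR}\,y^t_{rR}=2k\mu+\eta a\sum_Rc_t(R)\,x^t_R.$$

For each row, $\sum_Rz^t_{rR}g_{rR}\ge\sum_R(z^t_{rR}-z^{t-1}_{rR})=0$. Thus $\sum_Ry^t_{rR}g_{rR}\ge-\delta\sum_Rg_{rR}$. Summed up to the last step $T$, the right side is at least $-\delta\sum_R\ln(1+y^T_{rR}/\delta)\ge-1$. The number of rows that arrive is at most $W^*$, so

$$U\ge\eta F+2k\bar\mu-W^*. \tag{6}$$

Together, (5) and (6) give $\eta F+k\bar\mu\le\eta Q^*+\Lambda W^*$. This bounds $F$. Substituting the resulting bound on $k\bar\mu$ into (5) gives $U\le2(\eta Q^*+\Lambda W^*)$, which bounds $\Delta$. ∎

### B. The Router

The Router starts from the correlated sampling of Kleinberg and Tardos [9]. A *sample* is a unit-rate Poisson process on $\{1,\dots,M\}\times[0,1]\times(0,\infty)$. We call the last coordinate of a point its *rank*. Let

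$$A_r^t=\{(R,h):h<y^t_{rR}\},\qquad A^t=\bigcup_{r=1}^nA^t_r.$$

The set $A_r^t$ has measure $1$. The set $A^t$ has measure at most $2k+1\le3k$, where the extra unit accounts for rows that have not arrived.

At step $t$, row $r$ selects the point of least rank above $A^t_r$. This rank is exponential with mean $1$. Independently of the rank, the point is uniform in $A^t_r$, so its region has distribution $y^t_r$. The *level* of the row is the least integer $j\ge0$ such that the rank is at most $2^j$. Its *bucket* is the pair (region, level).

Let $J=\lceil\log(4\ln n)\rceil$, and let $N^t_j$ count the points above $A^t$ with rank at most $2^j$. A sample is *good at $t$* if all $n$ rows have level at most $J$ and $N^t_j\le18k2^j$ for all $j\le J$. Otherwise it is *bad at $t$*.

The Router fixes independent samples $\omega_1,\omega_2,\dots$ at the start. At each step it uses the first one that is good. A bucket is *occupied* if a row that has arrived is assigned to it. A row makes an *entry* when it arrives or changes bucket. An entry into level $j$ has *weight* $w_j=\exp(2^j/8)$. Note that $w_J\le n$.

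**Lemma IV.2.** *Let $k\ge\log n$ and $\pi=2n^{-3}$.*

1. *At every step, at most $18k2^j$ buckets of level $j$ are occupied, and none above level $J$.*
2. *Row $r$ is assigned to region $R$ with probability at most $y^t_{rR}/(1-\pi)$. Bucket $(R,j)$ is occupied with probability at most $2^jx^t_R/(1-\pi)$.*
3. *If $n_0$ rows arrive, the expected total weight of all entries is $O(\Delta+n_0)$.*

*Proof.* Call a sample *critical at $t$* if some row has level above $J$, or if $N^t_j\ge18k2^j$ for some $j\le J$. A bad sample is critical. So is a sample that is bad after one point is added. By (1), a sample is critical with probability at most

$$ne^{-2^J}+\sum_{j\ge0}2^{-18k2^j}\le\pi.$$

Let $I_t$ be the index used at step $t$. The event $I_t\ge i$ is independent of $\omega_i$ and has probability at most $\pi^{i-1}$. Hence $I_t$ is almost surely finite, and for every $f\ge0$,

$$\mathbf E\sum_{i\le I_t}f(\omega_i)\le\frac{\mathbf Ef(\omega_1)}{1-\pi}. \tag{7}$$

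Part 1 follows from goodness. Part 2 follows from (7), since occupying $(R,j)$ requires a point in $\{R\}\times[0,x^t_R)\times(0,2^j]$.

For part 3, a selected point of rank $s$ has weight at most $e^{1/8+s/4}$. We bound three kinds of entries for a single sample, and then apply (7).

*Arrivals.* The expected weight of an arrival is at most $\int_0^\infty e^{1/8-3s/4}ds\le2$.

*Changes with $I_t=I_{t-1}$.* Condition on the rank $s$ that row $r$ selects at step $t$. Its selection differs from the previous one only in two cases. The new point may lie above $A^t_r\setminus A^{t-1}_r$, which has probability $\Delta_r^t$. Or some point of rank below $s$ may lie above $A_r^{t-1}\setminus A^t_r$, which has probability at most $s\Delta^t_r$. The expected weight is at most

$$\Delta^t_r\int_0^\infty(1+s)\,e^{1/8-3s/4}\,ds\le4\Delta^t_r.$$

*Changes with $I_t\ne I_{t-1}$.* These have total weight at most $n^2$ in one step. They occur only if the sample with index $\min(I_{t-1},I_t)\le I_t$ is good at exactly one of the two steps. Such a sample is bad at one of the steps and has a point in

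$$S=\bigcup_r\big(A_r^{t-1}\,\triangle\,A^t_r\big)\times(0,2^J].$$

The measure of $S$ is at most $16\Delta^t\ln n$. Apply (2) once for each of the two steps. The integrand is at most $\pi$, so a sample has this property with probability at most $32\pi\Delta^t\ln n$. Multiplying by $n^2$ gives $O(\Delta^t)$. ∎

The buckets of high level are numerous, but part 3 shows that they receive very few entries. The Writer will merge their partitions aggressively, and this keeps the slack close to $\log n$.

## V. Maintaining Immutable Partitions

### A. The Writer

Each partition belongs to a bucket $(R,j)$ and has label $R$. A row is *misplaced* if the bucket of its partition differs from the bucket currently assigned by the Router.

A group of partitions with sizes $s_1,\dots,s_g$ and total size $s$ has *entropy*

$$H=\sum_i\frac{s_i}{s}\ln\frac{s}{s_i}\ \ge\ \ln\frac{s}{\max_is_i}. \tag{8}$$

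The Writer has parameters $\sigma\in(0,1)$ and $\theta\ge1$, and it sets $\theta_j=\theta/w_j$. It adapts the logarithmic method [10] and lazy deletion [11].

> **Algorithm 1: One step of the Writer**
>
> 1. Put each new row in a singleton partition in its assigned bucket.
> 2. Split every partition in which more than a $\sigma$ fraction of the rows are misplaced. Its correctly placed rows, if any, stay together. Each misplaced row becomes a singleton in its assigned bucket.
> 3. While some bucket of level $j$ has a group of partitions, consecutive in order of size, with entropy at least $\theta_j$, merge that group.
> 4. Write the resulting partitions that are new.

A row is put in bucket $(R,j)$ only when the Router assigns it there. Hence all labels are valid.

**Lemma V.1.**

1. *After each step, at most a $\sigma$ fraction of each partition is misplaced. In particular, only occupied buckets hold partitions.*
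2. *A bucket of level $j$ holds at most $f_j$ partitions, for numbers $f_j$ with $\sum_{j\le J}2^jf_j=O\big(\log n\,(e^{2\theta}+\log\log n)\big)$.*
3. *$W$ is at most $\big(1/\sigma+\ln(en)/\theta\big)$ times the total weight of the entries.*

*Proof.* Line 2 establishes part 1, and merging preserves it.

For part 2, consider $g$ partitions whose sizes lie in one interval $[2^i,2^{i+1})$. By (8), their entropy is at least $\ln(g/2)$. Since $\theta_j\le\theta$, we may always take $f_j=2e^\theta(1+\log n)$. Use this value for the levels with $2^j<16\ln(2\theta)$. They contribute $O(e^{2\theta}\log n)$ to the sum.

At any other level, consider two consecutive sizes with ratio $\rho\ge1$. Their entropy is at least $\ln(1+1/\rho)\ge1/(2\rho)$. They were not merged, so $\rho>w_j/(2\theta)\ge\exp(2^j/16)$. We may therefore take $f_j=1+16\ln n/2^j$. Each of these $O(\log\log n)$ levels contributes $O(\log n)$.

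For part 3, call the creation of a singleton for a new or misplaced row a *placement*. Since its previous placement, if any, the row has made an entry into the bucket where it is now placed. Placements can thus be matched to distinct entries of the same level. Lines 1 and 2 create partitions of total size at most $1/\sigma$ per placement.

To pay for merges, let $j(P)$ be the level of partition $P$, and define

$$\Phi=\sum_P\frac{|P|}{\theta_{j(P)}}\ln\frac{en}{|P|}.$$

This potential starts at zero and is nonnegative. A placement at level $j$ adds $w_j\ln(en)/\theta$. Removing rows from a partition does not increase $\Phi$, because $s\ln(en/s)$ is increasing on $(0,n]$. A merge of total size $s$ decreases $\Phi$ by $sH/\theta_j\ge s$. This proves part 3. ∎

### B. Combining the Components

*Proof of Theorem III.1.* By Lemmas IV.2 and V.1, there is an absolute constant $C_0\ge1$ such that the number of partitions is always at most

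$$18k\sum_{j\le J}2^jf_j\le C_0\,k\log n\,(e^{2\theta}+\log\log n).$$

Take $C=2e^2C_0$ and $\theta=\frac12\ln\frac{\lambda}{2C_0\log n}$. Then the bound is at most $\lambda k$. Also $1\le\theta\le\ln n$ and $\theta=\Theta(\log(\lambda/\log n))$.

Take $\sigma=\epsilon/8$, and let $B=1/\sigma+\ln(en)/\theta=O(\log n/(\epsilon\theta))$. The three lemmas and $n_0\le W^*$ give an absolute constant $C_1$ with

$$\mathbf EW\le C_1B\,(\eta Q^*+\Lambda W^*). \tag{9}$$

The number of rows stored under label $R$ is at most $1/(1-\sigma)$ times the number assigned to $R$. Since $\pi\le\epsilon/8$,

$$\mathbf EQ\le\frac{F}{(1-\sigma)(1-\pi)}\le\Big(1+\frac\epsilon2\Big)\Big(Q^*+\frac{\Lambda W^*}{\eta}\Big).$$

With $\eta=\epsilon/(2C_1\alpha B)$, we obtain $\mathbf E[Q+\alpha W]\le(1+\epsilon)Q^*+O(B\Lambda/\epsilon)\,\alpha W^*$. This is the claimed bound. ∎

*Proof of Theorem III.2.* Take $k=n$, which admits every offline schedule. Set $\theta=1$, $\sigma=1/2$ and $\eta=\Lambda/\alpha$. Lemma IV.1 gives $F\le Q^*+\alpha W^*$.

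The expected number of partitions with label $R$ at step $t$ is at most

$$\sum_{j\le J}\frac{f_j\,2^j\,x_R^t}{1-\pi}=O(x_R^t\log n\log\log n).$$

The rows read are bounded as before, so $\mathbf EQ=O(\log n\log\log n)\,F$. Finally, (9) gives $\alpha\,\mathbf EW=O(\Lambda\log n)(Q^*+\alpha W^*)$. ∎

*Remark V.1.* Regions may arrive online, so they can come from a layout generator. If it produces $S$ layouts of $k$ partitions each, then $M\le kS+1$. The algorithm then also competes with layouts that combine regions from different candidates.

## VI. Lower Bounds

We now show that the algorithm needs partial rewriting (§VI-B) and slack (§VI-C), and that its ratio is optimal (§VI-D). All three bounds hold on static tables, for randomized algorithms with unlimited computation.

### A. Setup

Let $K=\lambda k$. A *round* is a finite set of queries with values in $\{0,1\}$. A partition is *safe* for the round if all these queries skip it, and a layout is safe if all its partitions are. We use only rounds that admit a safe layout with $k$ partitions.

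A *player* must answer each round with a safe layout of at most $K$ partitions, and it pays the number of rows written. A *phase* is a random finite sequence of rounds.

**Lemma VI.1.** *Suppose that every deterministic player, from every starting layout, pays at least $\rho w$ per phase in expectation, where $w>0$. Suppose also that any $i$ consecutive phases can be answered offline by safe layouts of $k$ partitions, writing at most $iw+n$ rows. Then no online algorithm with $K$ partitions has competitive ratio below $\rho$. The same holds if every change of layout is charged as $n$ rows.*

*Proof.* Replace each round by $\lceil2\alpha n\rceil$ passes over its queries. Given an online algorithm, define a player that simulates it through each round. If the algorithm holds a safe layout during the round, the player moves to that layout. Otherwise the round *fails*, and the player moves to any safe layout.

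Between two consecutive rounds that do not fail, the player writes no more than the algorithm. In a failed round, the algorithm pays at least $1$ per pass, since it either changes layout or keeps an unsafe one. This pays for the player's moves in that round and the next. Thus the algorithm's cost is at least $\alpha$ times the player's.

Present $i$ independent phases. The algorithm pays at least $\alpha\rho wi$ in expectation, and the optimum is at most $\alpha(iw+n)$. Let $i\to\infty$. ∎

The next two bounds use rows with two integer columns and min-max metadata. Every round includes the point queries $(u+\frac12,v+\frac12)$ for all integers $u,v$ in the data range. To *block* the horizontal line at height $v$, we add all point queries $(u+\frac12,v)$. Vertical lines are blocked in the same way. A partition is then safe exactly when it is a singleton or lies on an unblocked axis-parallel line. Blocks last until the end of the phase.

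### B. Effect of Whole-table Reorganization

**Theorem VI.2.** *Let $\lambda\ge1$ be an integer and $k$ a multiple of $8\lambda$. Suppose that every change of layout costs $\alpha n$ to both sides. There is a two-column table with min-max metadata on which every online algorithm with $\lambda k$ partitions has ratio at least $k/(32\lambda)$.*

*Proof.* Let $m=4\lambda$ and $g=k/m$. The table consists of $g$ grids of size $m\times m$, placed along the diagonal so that no two share a coordinate.

A phase starts with a round in which nothing is blocked. Each of the next $g/2$ rounds picks a new grid and a direction uniformly at random, and blocks all lines of that grid in that direction. The offline schedule changes layout once per phase, storing each grid as $m$ lines that will not be blocked.

At most $K/m^2=g/4$ grids can be stored entirely as singletons. More than $g/2$ grids are available at each pick, so at least half of them contain a larger partition. Each pick therefore forces a change with probability at least $1/4$. The player makes at least $g/8$ changes per phase in expectation, and Lemma VI.1 applies. ∎

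*Remark VI.1.* Theorem VI.2 uses the cost model of [1]. With polylogarithmic slack, no layout generator can give that framework a polylogarithmic ratio against all layouts.

### C. Effect of the Slack $\lambda$

**Theorem VI.3.** *Consider the $m\times m$ grid with min-max metadata, $n=m^2$ and $k=2m$. For every integer $\lambda\ge1$, every online algorithm with $\lambda k$ partitions has ratio at least $(\lfloor n^{1/(64\lambda)}\rfloor-1)/96$.*

*Proof.* Let $h=16\lambda$, $\beta=\lfloor m^{1/(2h)}\rfloor$ and $s=2\beta^h\le2\sqrt m$. We may assume that $\beta\ge2$, which implies $K\le n/3$.

Round $0$ of a phase blocks nothing. A direction is then chosen uniformly at random. Each of rounds $1,\dots,s$ blocks a uniformly random new line in that direction.

The offline schedule stores the $m$ horizontal lines in round $0$. If the direction is horizontal, it rewrites the $s$ lines that will be blocked as $m$ vertical pieces, and restores them when the next phase begins. It writes at most $2sm$ rows per phase.

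After round $0$, the player has at least $2n/3$ rows in partitions that are not singletons. With probability at least $1/2$, at least $n/3$ of these rows are in partitions along the chosen direction. Condition on such a direction, say horizontal. Let $Z$ be the number of rows written in rounds $1,\dots,s$. By Lemma VI.1, it suffices to prove

$$\mathbf EZ\ge(\beta-1)sm/24.$$

This is immediate if $\mathbf EZ>n/12$, since $(\beta-1)s\le2m$. Assume that $\mathbf EZ\le n/12$.

Before each round, the expected number of rows in non-singleton horizontal partitions is at least $n/3-\mathbf EZ\ge n/4$. These rows lie on unblocked lines. Call such a row *evicted* when its line is blocked. An evicted row is written in that round, and each round evicts at least $m/4$ rows in expectation.

We use geometric time intervals, as in the chronogram method [12]. Fix $t\in(\beta^h,2\beta^h]$. For $0\le i<h$, let $I_i=(t-\beta^{i+1},t-\beta^i]$, which has length $\ell_i=(\beta-1)\beta^i$. Let $Z_{t,i}$ count the rows written during $(t-\beta^i,t]$. Let $K_i$ count the partitions present at time $t$ that were last written during $I_i$.

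A row evicted during $I_i$ is either written again during $(t-\beta^i,t]$ or lies in one of those $K_i$ partitions. A safe partition has at most one row on each blocked line. Hence at most $Z_{t,i}+\ell_iK_i$ rows are evicted during $I_i$. Since $\sum_iK_i\le K=hm/8$,

$$\sum_{i<h}\frac{\mathbf EZ_{t,i}}{\ell_i}\ge\frac{hm}4-K=\frac{hm}8.$$

Sum over the $\beta^h$ values of $t$. For each $i$, a write is counted at most $\beta^i$ times. Thus $h\,\mathbf EZ/(\beta-1)\ge\beta^hhm/8$, which gives $\mathbf EZ\ge(\beta-1)sm/16$. ∎

*Remark VI.2.* A polylogarithmic ratio therefore requires $\lambda=\Omega(\log n/\log\log n)$. Theorem III.1 achieves one with $\lambda=O(\log n\log\log n)$.

### D. Effect of the Metadata Size $M$

**Theorem VI.4.** *Let $n\le N\le2^{\sqrt n}$, $\log n\le\lambda\le n^{1/9}$ and $k=\lceil24n^{1/4}\ln n\rceil$. There are a table of $n$ rows and a family of $M=N+1$ regions on which every online algorithm with $\lambda k$ partitions has ratio $\Omega(\log N\log_\lambda n)$. The same bound holds for min-max metadata on $d=\Theta(\log N\log^2n)$ Boolean columns with conjunctive queries.*

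*Proof.* We construct regions with small pairwise intersections and make them unsafe gradually. The displaced rows must scatter over many partitions. The budget then forces the player to rewrite them again at each of $\Omega(\log_\lambda n)$ time scales.

*The table.* Let $u=\lfloor(\ln n)/4\rfloor$, and let $D$ be a multiple of $u$ in $[\log N,2\log N]$. There are $u^2$ groups of $D$ Boolean columns. Each row has a single $1$ in each group, at a uniformly random position. Choose column sets $I_1,\dots,I_N$, each with $D/u$ uniformly random columns from every group. All choices are independent. Region $R_i$ consists of the rows that vanish on $I_i$.

Let $\tau=6e^8\sqrt n$. With positive probability, both of the following hold:

- (a) Any two of the regions $R_i$ share at most $\tau$ rows of the table.
- (b) Every row of the table lies in at least $Nn^{-1/4}/6$ of them.

For (a), $|I_i\cap I_j|$ has mean $D$. By (1), it exceeds $6D$ with probability at most $N^{-6}$. If it does not, a random row lies in both regions with probability at most

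$$e^{-|I_i\cup I_j|/D}\le e^{6-2u}\le e^8n^{-1/2}.$$

By (1) again, the two regions then share more than $\tau$ rows with probability at most $2^{-\tau}\le N^{-6}$. A union bound over pairs applies.

For (b), a fixed row lies in each region independently with probability $(1-1/u)^{u^2}\ge e^{-u-1}\ge n^{-1/4}/e$. The lower Chernoff bound and a union bound over rows apply. Fix a table and regions satisfying (a) and (b).

*The phase.* Set

$$\phi=n^{-1/4},\qquad b=\lceil48K^2\tau/n\rceil,\qquad h=\lfloor\log_b n^{1/4}\rfloor.$$

Here $b=\Theta(\lambda^2\log^2n)\le n^{1/4}$, so $h\ge1$ and $h=\Omega(\log_\lambda n)$. Choose a multiple $T$ of $b^h$ with $\frac18\ln N\le\phi T\le\frac14\ln N$. Note that $T\le n^{3/4}$.

All the regions $R_i$ are *live* in round $0$. In each of rounds $1,\dots,T$, every live region dies independently with probability $\phi$.

For the family $\{\top,R_1,\dots,R_N\}$, a round is one query that skips exactly the live labels. For min-max metadata, a round contains the query "all columns of $V$ equal $1$" for every column set $V$ that meets each live $I_i$. A subset of a live region skips all these queries. Any other partition is read by the query whose $V$ is the set of columns where the partition has maximum $1$. In both cases, a set of rows can be stored safely exactly when it lies inside a live region.

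If at some point no $k$ live regions cover the table, we repeat the preceding round until the phase ends, while still drawing deaths for the analysis. The offline schedule uses a cover that is valid in the last round, so it writes at most $n$ rows per phase.

This repetition is rarely needed. The number of final survivors is binomial with mean at least $Ne^{-2\phi T}\ge\sqrt n$. It is below $k$ with probability at most $e^{-\sqrt n/8}$. Otherwise, a uniform set of $k$ survivors is distributed as a uniform set of $k$ regions. By (b), it misses a given row with probability at most $(1-n^{-1/4}/6)^k\le n^{-4}$. So a cover survives with probability $1-O(n^{-3})$. In particular, a cover exists in round $0$.

*Forced writes.* We arrange time in a tree, as in the information transfer method [13]. For $0\le i\le h$, divide rounds $1,\dots,T$ into consecutive *windows* of length $b^i$. A window with $i\ge1$ has $b$ children.

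Call a partition *large* if it has more than $\tau$ rows. By (a), a safe large partition lies in exactly one region $R_i$. Since $K\tau\le n/2$, a safe layout has at least $n/2$ rows in large partitions.

For a window $w$ of length $\ell$, consider the layout just before $w$. Let $U_w$ be the set of rows in its large partitions whose region dies during $w$. Let $Y_w$ be the number of these regions. Given the past, $Y_w$ is a sum of at most $K$ independent indicators, each with mean at most $\phi\ell$.

Let $\mathcal G$ be the event that a cover survives and every window satisfies $Y_w\le6\phi\ell K$. There are at most $2T$ windows, and $\phi K\ge24\ln n$. Hence (1) gives $\Pr[\mathcal G]=1-O(n^{-3})$.

Since $\phi\ell\le1$, a region that is live before $w$ dies during $w$ with probability at least $(1-1/e)\phi\ell$. Thus $\mathbf E|U_w|\ge0.31\,\phi\ell n$, and

$$\mathbf E\big[|U_w|\,\mathbf 1_{\mathcal G}\big]\ge\phi\ell n/4. \tag{10}$$

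On $\mathcal G$, every row of $U_w$ is written during $w$.

*Repeated writes.* Assume $\mathcal G$, and fix a window $v$ whose children have length $\ell$. For a child $w$ and a row $r\in U_w$, call the pair $(w,r)$ *settled* if $r$ is not written in a later child of $v$.

At the end of $v$, the row of a settled pair $(w,r)$ lies in a partition that was last written during $w$. That partition lies in a live region, whereas $U_w$ is covered by $Y_w$ dead regions. By (a), it holds at most $Y_w\tau$ rows of $U_w$. Each of the at most $K$ partitions was last written in at most one child. So the number of settled pairs is at most

$$6\phi\ell K^2\tau\le b\phi\ell n/8.$$

By (10), the expected number of unsettled pairs for $v$, counted on $\mathcal G$, is at least $b\phi\ell n/8$.

Charge an unsettled pair $(w,r)$ to the first write of $r$ after $w$. The preceding write of $r$ occurs in $w$, and $v$ is the smallest window containing both writes. A write therefore determines $v$ and $w$, so it is charged at most once in the whole tree.

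For each $i=1,\dots,h$, the windows of length $b^i$ have total length $T$. Hence the player writes at least

$$h\phi Tn/8\ge hn\ln N/64$$

rows per phase in expectation. Lemma VI.1 gives ratio at least $h\ln N/64$. ∎

*Remark VI.3.* There are at most $3^d$ boxes on $d$ Boolean columns. Where Theorems III.1 and VI.4 both apply, the optimal ratio for min-max metadata is therefore $d$, up to factors polylogarithmic in $n$.

## VII. Related Work

**1) Data Layout Optimization.** Sun et al. [2] and Yang et al. [3] construct layouts for a known workload. OReO [1] switches online among generated candidates. Liu, Zhou, Yan and Zhang [4] analyze incremental reclustering for a single-column key. They bound its cost by the query output size plus a logarithmic amortized term. That argument relies on a sorted order that serves all queries well, and no such order exists for several columns. We know of no earlier polylogarithmic ratio against all layouts on two or more columns.

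**2) Task Systems and Dynamic Facility Location.** General algorithms for metrical task systems [14], [15] have ratios at least logarithmic in the number of states, which is exponential here. Separate guarantees for service and movement costs appear in [15].

Our assignment problem resembles facility location in evolving metrics [16], [17]. Fotakis, Kavouras and Zakynthinou [18] gave a logarithmically competitive algorithm for it, using the regularization of [8] and exponential clocks. Packing constraints with slack are treated in [19]. Lemma IV.1 adapts this line of analysis, and we do not claim its technique as new.

In facility location, a client moves at a fixed price. Here a row can move only by rewriting partitions, and their number has a hard limit. The levels, the weighted entry bound and the level-dependent merge rule address this difference. Theorem VI.4 shows that it raises the optimal ratio.

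**3) Dynamization and Compaction.** Bentley and Saxe [10] established the tradeoff between rebuilding cost and the number of static components. Mathieu, Rajaraman, Young and Yousefi [20] studied it competitively. In those models, insertions drive the rebuilding and queries visit every component. Our lower bounds show that data skipping creates such a tradeoff even when the table never changes.

## VIII. Discussion and Future Work

First, the Planner's program is exponentially large in $d$ when all boxes are used. Some superpolynomial cost is unavoidable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Given a graph on $n$ vertices, take the $n$ unit vectors as rows. For each edge $ij$, ask the query "columns $i$ and $j$ both equal $1$". The safe layouts are exactly the proper colorings.

On a $k$-colorable graph, the optimum is $\alpha n$ however often these queries are repeated. An algorithm with polynomial ratio and additive term must then, with probability at least $1/2$, hold a $\lambda k$-coloring within polynomially many passes. Approximating the chromatic number within $n^{1-\gamma}$ is NP-hard for every $\gamma>0$ [21]. So no such algorithm with $\lambda\le n^{1-\gamma}$ runs in time polynomial in $n$ and $d$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Choosing small and useful region families, as in Remark V.1, is the natural route to practice.

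Second, our tight bound is a worst case over metadata families. For min-max metadata on a constant number of columns, the exact polylogarithmic ratio remains open. So does the precise slack threshold between $\log n/\log\log n$ and $\log n\log\log n$.

Third, it would be useful to extend the guarantee to deletions, to a fixed charge for each file written, and to benchmarks that keep several copies of a row.

## IX. Conclusion

Online data layout can compete with the offline optimum over all layouts. With partial rewriting and polylogarithmic slack $\lambda\ge\log^{1+\gamma}n$, the optimal worst-case ratio is $\Theta(\log M\log_\lambda n)$. This is the metadata size of one partition multiplied by an unavoidable write amplification. If the whole table must be rewritten, or if the slack is constant, the ratio is polynomial even on two columns.
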